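# A BASE FOREST FROM WHICH EVERY RUN OF THE FOREST ITERATION METHOD IS EXPONENTIALLY LONG

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Qi's forest iteration method solves the stochastic transportation problem in finitely many iterations. It leaves open when and where to pivot and to connect. We show that no use of this freedom gives a polynomial bound from all base forests. For each $k\ge2$ we construct a problem with $O(k)$ rows and columns and uniformly distributed demands, and a base forest from which every run takes at least $2^k-2$ iterations. The bound survives if an iteration may reoptimize exactly over any union of trees that meet violated cells. It also holds from the standard start at the mean demands, provided that the first iteration connects the most violated cell. All later choices are arbitrary.

**Key words:** stochastic transportation problem; forest iteration; base forest; active-set method; lower bound.

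## 1. Introduction

The forest iteration method of Qi [8] is an active-set method for the transportation problem with random demands. It improves a forest of the tableau by *pivoting*, which solves the linear problem on the rows and columns of one tree, or by *connecting* trees. It then restores stationarity by *cutting*. Finite convergence follows because no base forest is repeated, and the only bound that this argument gives is the number of forests. The experiments in [8] took at most 36 iterations. Qi also developed a dual method [9] and an extension to generalized networks [10]. Since the order of pivoting and connecting is left to the user, one may ask whether some order has a much better guarantee.

Related results point in both directions. With uniform demands the problem is a convex quadratic flow problem, which Végh [11] solves in strongly polynomial time. For linear flows, Zadeh [13] gave exponential examples for the network simplex method, and Disser and Skutella [6] gave simpler ones, but Orlin [7] found a polynomial rule. Cutting resembles the minor cycle of Wolfe's method [12], which is exponential under several particular rules [3] [5]. Exponential bounds for all rules of an active-set method are known for polynomial objectives [4] and for convex quadratic *maximization* [2]. These use nonconvexity, and they do not apply to the convex problem considered here. We know of no published superpolynomial lower bound for forest iteration.

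In this paper we show that the *shortest* run from a base forest to an optimal forest can be exponentially long. The bound therefore holds for every interleaving of pivoting and connecting, including those chosen with randomization, memory or knowledge of the optimum. It needs either a suitable starting base forest, or the standard start followed by one connection at the most violated cell. Qi's pivot changes many cells at once, so we make no claim about methods that admit one variable at a time.

The difficulty is that the bad networks of [6] [13] contain shortcuts, and a rule that postpones pivoting can try to reach them by connecting. In our example connecting moves only a negligible amount of flow, so all progress must come from pivots. A pivot solves its subproblem exactly and cannot leave flow on a costly shortcut. Finally, every base forest along the way has a tree that meets no violated cell. The method cannot touch this tree, and the tree stops the next pivot after a short distance. Two networks, which we call clocks, take turns in supplying such a tree.

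The recursion underlying a clock is the counting gadget of Disser and Skutella [6], who also use two copies of it. Large quadratic penalties are used in [5] to make an active-set method follow a linear program. The new ingredients are the tree that detaches from a clock and the symmetry that forces it to detach.

In Section 2, we recall the method and enlarge the class of permitted iterations. In Section 3, we place networks in a transportation tableau. In Section 4, we build a clock, and in Section 5 we couple two clocks. In Section 6, we treat the start at the mean demands. The lower bound is assembled in Section 7, and Section 8 gives a small example.

## 2. Forest Iterations

The stochastic transportation problem is

$$
\begin{aligned}
\min_{x,w}\quad&\sum_{i=1}^m\sum_{j=1}^n c_{ij}x_{ij}+\sum_{j=1}^n\phi_j(w_j)\\
\text{s.t.}\quad&\sum_{j=1}^{n+1}x_{ij}=a_i,\quad i=1,\dots,m,\\
&\sum_{i=1}^m x_{ij}=w_j,\quad j=1,\dots,n+1,\\
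&x\ge0,
\end{aligned}\tag{2.1}
$$

where $a_i>0$, $c_{ij}\ge0$, and column $n+1$ is a dummy column of cost zero. As in [8, Section 8], some cells may be unavailable. Fixing $w$ gives a linear transportation problem $T(w)$.

We use no salvage costs. Demand $\xi_j$ is uniform on $[0,D_j]$ and has shortage penalty $q_j>0$. Thus

$$\phi_j(w_j)=q_j\,\mathbb E(\xi_j-w_j)^+=\frac{q_j}{2D_j}(D_j-w_j)^2\qquad(0\le w_j\le D_j).\tag{2.2}$$

We regard cells as edges between rows and columns. The graph $\operatorname{Gr}x$ consists of the cells with $x_{ij}>0$. If it is a forest, its components are its *trees*, and an empty column counts as a tree.

A feasible point whose graph is a forest $f$ gives a *base forest triple* $(x,w;f)$ if it minimizes the objective on $f$. Equivalently, there are multipliers with

$$u_i+v_j=c_{ij}\ \text{ on } f,\qquad v_j=-\phi_j'(w_j)\ \ (j\le n),\qquad v_{n+1}=0.$$

An available cell is *violated* if its *violation* $u_i+v_j-c_{ij}$ is positive. The triple is optimal exactly when no cell is violated.

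The method has three techniques [8, Sections 6 and 7].

1. **Pivoting** applies to a tree containing both the row and the column of a violated cell. It replaces $x$, on the rows and columns of that tree, by a basic optimal solution of the linear problem with $w$ fixed.
2. **Connecting** applies to a violated cell between two trees. It shifts some flow to that cell from another cell of the same row, so that the objective decreases. Several connections may be made together if the graph remains a forest.
3. **Cutting** computes the minimizer on the current forest without the sign constraints. It moves toward this point as far as feasibility allows, deletes the cells that reach zero, and repeats until a base forest triple is obtained.

An *iteration* leads from one base forest triple to the next, by pivoting, connecting or both, followed by cutting. Algorithm 8.1 of [8] obtains its first triple by solving $T(w^0)$ for an estimate $w^0$ and cutting if necessary. By the *standard start* we mean $w^0=\mathbb E\xi$.

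Our bound holds for a larger class of iterations.

**Definition 2.1** A tree of a base forest triple is *quiet* if none of its rows or columns contains a violated cell. □

**Definition 2.2** A *generalized iteration* is a finite sequence of feasible points, each having a forest as its graph, that leads from one base forest triple to another. No point has a larger objective value than the first, and the rows and columns of the quiet trees of the first triple remain unchanged. Each step $x\to x'$ is of one of two types.

- **Type 1.** The graph $\operatorname{Gr}x\cup\operatorname{Gr}x'$ is a forest.
- **Type 2.** Some union of trees of $\operatorname{Gr}x$ has rows $I$ and columns $J$ such that $x'=x$ outside $I\times J$. On $I\times J$, the point $x'$ is optimal for the linear transportation problem with its own row and column sums. □

**Remark 2.3** Every iteration of Qi's method is a generalized iteration. Connecting and cutting steps have type 1, and pivots have type 2. A quiet tree can be neither pivoted nor connected, and cutting leaves it at its minimizer [8, Remark 6.4]. Type 2 also permits exact minimization of the nonlinear objective over any union of trees that are not quiet. □

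## 3. Networks in a Transportation Tableau

Consider a directed network $(V,E)$. Arc $e$ has an integer cost $\gamma_e$ and integer bounds $\underline b_e<\overline b_e$. Node $j$ has an integer supply $d_j$ and a positive integer weight $K_j$, and $\sum_jd_j=0$.

A *flow* is any vector $y$ within the bounds. Define the excess, the price and the objective by

$$z_j(y)=d_j+\sum_{e\text{ into }j}y_e-\sum_{e\text{ out of }j}y_e,\qquad \pi_j=-K_jz_j(y),$$

$$\Phi(y)=\gamma y+\tfrac12\sum_jK_jz_j(y)^2 .$$

The *reduced cost* of $e=(j,j')$ under node potentials $\rho$ is $\gamma_e+\rho_j-\rho_{j'}$. Under the prices $\pi$ it equals $\partial\Phi/\partial y_e$.

**Definition 3.1** An arc is *free* if its flow lies strictly between its bounds. If the free arcs form a forest, its components, including isolated nodes, are the *trees* of the flow. Such a flow is a *base flow* if all free arcs have reduced cost zero under $\pi$.

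An arc of a base flow is *violated* if it is at its lower bound with negative reduced cost, or at its upper bound with positive reduced cost. Its violation is the absolute value of that reduced cost. □

The following theorem adapts the usual removal of arc capacities [1, Section 2.4].

**Theorem 3.2** Given a network and a rational flow $y^0$, there is a problem (2.1)–(2.2) of polynomial encoding length, with $n=|V|$ and $m=|V|+|E|$, that has the following properties. Each row has at most two available cells besides its dummy cell.

(a) Feasible points with an empty dummy column correspond to flows, and their objective is $\Phi$ plus a constant.

(b) Among these points, base forest triples correspond to base flows. Violated cells correspond to violated arcs, with the same violations. No dummy cell is violated.

(c) The column sums of $y^0$ are the mean demands.

**Proof** Take one column for each node. For each arc $e=(j,j')$ take a row with supply $\overline b_e-\underline b_e$, and put

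$$x_{ej'}=y_e-\underline b_e,\quad c_{ej'}=\max(\gamma_e,0),\qquad x_{ej}=\overline b_e-y_e,\quad c_{ej}=\max(-\gamma_e,0).$$

For each node $j$ take one more row, with supply $a_j$ and a single cell of cost zero in column $j$. Then $w_j=a_j+\kappa_j+z_j(y)$ for a constant $\kappa_j$. With a parameter $\Pi$, set

$$a_j=\frac{\Pi}{K_j}-2z_j(y^0)-\kappa_j,\qquad D_j=\frac{2\Pi}{K_j}-2z_j(y^0),\qquad q_j=K_jD_j .$$

Thus $D_j-w_j=\Pi/K_j-z_j(y)$, and $w_j=D_j/2$ at $y^0$. This gives (c).

Choose $\Pi$ so large that, for all nodes and all flows,

$$a_j>0,\qquad 0<w_j<D_j,\qquad \Pi+\pi_j>\max_e|\gamma_e|.$$

Polynomially many bits suffice. By (2.2), $\phi_j=\frac12K_jz_j^2-\Pi z_j+\text{const}$. Since $\sum_jz_j=0$, we get (a).

Cycles of positive cells correspond to cycles of free arcs, and $v_j=\Pi+\pi_j$. For a free arc, the two multiplier equations in its row say that its reduced cost is zero. For an arc at its lower bound, the empty cell has

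$$u_e+v_{j'}-c_{ej'}=-(\gamma_e+\pi_j-\pi_{j'}).$$

At the upper bound the sign is reversed. Finally, $u_i=c_{ij}-v_j<0$ for every positive cell $(i,j)$, so no dummy cell is violated. □

An empty dummy column is therefore quiet and stays empty. From now on we work with flows. A quiet tree is one that meets no violated arc, and a generalized iteration changes no arc meeting it.

An arc is *inside* a node set $W$ if both its ends lie in $W$. A *negative cycle* of a flow is a cycle around which a positive amount can be sent, within the bounds, at negative $\gamma$-cost. Steps $y\to y'$ have the following properties.

- In type 1, the arcs on which $y$ and $y'$ differ form a forest. Indeed, both cells of such an arc belong to $\operatorname{Gr}x\cup\operatorname{Gr}x'$.
- In type 2, there is a union $W$ of trees of $y$ such that only arcs inside $W$ change, and $y'$ has no negative cycle inside $W$.

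**Definition 3.3** Fix an integer $Q\ge|E|$. A flow is *exact* if $z=0$. It is *nearly exact* if its free arcs form a forest and $\sum_j|z_j|<1/(2Q)$. We write $[y]$ for the vector obtained by rounding each $y_e$ to the nearest integer. □

**Theorem 3.4 (Rounding)** Let $y$ and $y'$ be nearly exact.

(a) $[y]$ is an exact flow. An arc that is not free in $y$ has the same value in $[y]$. Hence each tree of $y$ is a union of trees of $[y]$.

(b) If $y\to y'$ has type 1, then $[y']=[y]$.

(c) If $y\to y'$ has type 2 with node set $W$, then $[y']$ minimizes the $\gamma$-cost among the exact flows that differ from $[y]$ only inside $W$.

**Proof** Deleting a free arc $e$ splits its tree in two. The total excess of either part is $\pm y_e$ plus an integer. Hence $|y_e-[y]_e|<1/(2Q)$. All other arcs are at integer bounds. Each $z_j([y])$ is therefore an integer of absolute value less than $(1+|E|)/(2Q)\le1$. This proves (a).

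In (b), $[y']-[y]$ is a circulation supported on a forest, so it is zero.

In (c), every arc at a bound in $y'$ is at the same bound in $[y']$. A negative cycle of $[y']$ inside $W$ would thus be one of $y'$. There is none, which is the optimality condition for the stated linear problem. □

We shall also use the following observation several times. If all arcs of a tree have reduced cost zero under $\pi$, its prices differ by at most $\sum_e|\gamma_e|$. If its total excess is zero as well, its prices cannot be all positive or all negative. In that case

$$|\pi_j|\le\sum_e|\gamma_e|\quad\text{on the tree.}\tag{3.1}$$

## 4. Clocks

Fix $k\ge2$, and put $N=2^k$ and $L=20k$.

**Definition 4.1** A *clock* has nodes $s_0,t_0,\dots,s_k,t_k$, a *hub* $h$, and $4k$ *gates*. Its source is $s_k$ and its sink is $t_k$. Its arcs are as follows.

1. The *central arc* $(s_0,t_0)$ has cost $0$ and bounds $[3k,17k]$.
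2. Each level $i=1,\dots,k$ has two *straight links*, $s_i\to s_{i-1}$ and $t_{i-1}\to t_i$, and two *crossed links*, $s_i\to t_{i-1}$ and $s_{i-1}\to t_i$. A link is a directed path of two arcs through a gate of its own. Both arcs have bounds $[0,2^{i-1}L]$. The arc meeting $s_i$ or $t_i$ has cost $0$. The other arc has cost $-2^i$ in a straight link and $2^i$ in a crossed link.
3. There is an arc from $h$ to each gate, with cost $0$ and bounds $[-1,1]$. □

**Theorem 4.2 (Phases)** For each *phase* $p=0,\dots,N-1$ there are:

- an undirected path $R_p$ from $s_k$ to $t_k$ through the central arc, whose complementary node set $Z_p$ we call the *reserve*;
- integers $\alpha_p\in pL+[2k,4k]$ and $\beta_p\in pL+[16k,18k]$;
- flows $Y_p(\theta)$, for $\alpha_p\le\theta\le\beta_p$, that send $\theta$ units from $s_k$ to $t_k$ and are integral for integer $\theta$;
- node potentials $\rho^p$.

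They have the following properties.

(a) Increasing $\theta$ sends flow along $R_p$ and changes nothing else. The arcs of $R_p$ are exactly those not meeting $Z_p$. They are free, except that the central arc is at the bound preventing an increase when $\theta=\beta_p$, and at the bound preventing a decrease when $\theta=\alpha_p$.

(b) The arcs inside $Z_p$ are free, have cost zero, and form a star spanning $Z_p$.

(c) We have $\rho^p=0$ on $Z_p$ and
$$\rho^p(t_k)=-\rho^p(s_k)=4p+2-2^{k+1}.$$
The arcs of $R_p$ have reduced cost zero under $\rho^p$.

(d) Each arc between $Z_p$ and $R_p$ is either at its lower bound with reduced cost at least $2$ under $\rho^p$, or at its upper bound with reduced cost at most $-2$.

**Proof** Put $p_k=p$ and proceed downward. If $p_i<2^{i-1}$, call level $i$ *straight* and put $p_{i-1}=p_i$. Otherwise call it *crossed* and put $p_{i-1}=2^i-1-p_i$. Then $p_0=0$.

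The two links of the same kind as their level are *used*. They match $\{s_i,t_i\}$ with $\{s_{i-1},t_{i-1}\}$. Hence the used links and the central arc form a path $R_p$. The reserve consists of $h$ and the gates of the unused links.

*Potentials.* Let $P_i=4p_i+2-2^{i+1}$. Then $P_0=0$, and

$$P_i=P_{i-1}-2^i\le-2\ \text{ at a straight level},\qquad P_i=2^i-P_{i-1}\ge2\ \text{ at a crossed level}.\tag{4.1}$$

Put $\rho^p(t_i)=P_i$ and $\rho^p(s_i)=-P_i$. Give a used gate of level $i$ the potential of its neighbor $s_i$ or $t_i$, and put $\rho^p=0$ on $Z_p$.

By (4.1), both arcs of a used link have reduced cost zero, and both arcs of an unused link of level $i$ have reduced cost $-P_i$. A hub arc has reduced cost equal to minus the potential of its gate.

*Flows.* Let $\theta\in pL+[2k,18k]$, and put $\theta_k=\theta$.

- At a straight level, put $\theta_i$ on both straight links and $0$ on both crossed links. Let $\theta_{i-1}=\theta_i$.
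- At a crossed level, put $2^{i-1}L$ on both straight links and $\theta_i-2^{i-1}L$ on both crossed links. Let $\theta_{i-1}=2^iL-\theta_i$.

Put $\theta_0$ on the central arc. This sends $\theta$ units from $s_k$ to $t_k$. By induction $\theta_i\in p_iL+[2k,18k]$, so every used link is at least $2k$ away from its bounds.

The two used gates of a level have opposite nonzero potentials. For each level, send one further unit from $h$ to the gate of positive potential, along $R_p$ to the other used gate, and back to $h$. Call the result $Y_p(\theta)$.

These additions change each arc of $R_p$ by an integer of absolute value at most $k$, independent of $\theta$. The used links therefore remain free. Since $\theta_0$ is either $\theta-pL$ or $(p+1)L-\theta$, the central arc lies in $[3k,17k]$ precisely on an interval $[\alpha_p,\beta_p]$ of the stated form. This proves (a), (b) and (c).

For (d), an unused link is empty when $P_i\le-2$ and saturated when $P_i\ge2$. The hub arc of a used gate carries $1$ when the gate has potential at least $2$, and $-1$ when it has potential at most $-2$. □

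## 5. Two Clocks

Put $Q=NL+10k$. Take two clocks $A$ and $B$, with sources $s^A$ and $s^B$, and identify their sinks to one node $t$. Add an arc $g=(s^B,s^A)$ with cost $0$ and bounds $[0,Q]$. Let the supply be $Q$ at $s^B$, $-Q$ at $t$, and zero elsewhere. Set

$$K_{s^B}=K_t=Q^8,\qquad K_j=Q^{10}\ \text{ at all other nodes}.\tag{5.1}$$

We call this network the *core*. It has $12k+5$ nodes and $24k+3$ arcs. The number $Q\ge180$ bounds the numbers of nodes and arcs, the absolute values of all arc bounds, and $\sum_e|\gamma_e|$.

In particular $|\gamma y|\le Q^2$ for every flow. If $\Phi(y)\le Q^3$, then $\frac12Q^8z_j^2\le2Q^3$ at every node. Therefore

$$\Phi(y)\le Q^3\quad\Longrightarrow\quad\sum_{j\in\text{core}}|z_j(y)|\le2Q^{-3/2}<\frac1{2Q}.\tag{5.2}$$

**Definition 5.1** For $r=0,\dots,N-2$, the *state* $X_r$ is the following exact flow. Clock $A$ is in phase $\lceil r/2\rceil$, and clock $B$ is in phase $N-1-\lfloor r/2\rfloor$. They carry the flows of Theorem 4.2, with values adding up to $Q$, and $g$ carries the value of $A$.

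- If $r=2p$, the value of $A$ is $\beta_p$. We call $A$ *blocked* and $B$ *open*.
- If $r=2p+1$, the value of $B$ is $\alpha_{N-1-p}$. We call $B$ *blocked* and $A$ *open*. □

The value of the open clock lies strictly inside the interval of its phase, because

$$Q-\beta_p\in(N-1-p)L+[12k,14k],\qquad Q-\alpha_{N-1-p}\in(p+1)L+[6k,8k].$$

The two paths and $g$ form a cycle, on which only the central arc of the blocked clock is not free. Thus $X_r$ has three trees: the two reserves, and a tree $S$ containing all other nodes.

The open clock of $X_r$ is the blocked clock of $X_{r+1}$, and its phase is the same in both states. By Theorem 4.2(a),

$$X_r\text{ and }X_{r+1}\text{ agree on all arcs meeting the reserve of that clock.}\tag{5.3}$$

**Theorem 5.2 (Blocking)** Among the exact flows that agree with $X_r$ on all arcs meeting the reserve of its blocked clock, $X_r$ is the unique minimizer of the $\gamma$-cost.

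**Proof** Let $\Delta$ be the sink potential of the open clock minus that of the blocked clock, as given by Theorem 4.2(c). The phase of $B$ exceeds that of $A$ by $N-1-r\ge1$. Hence $\Delta>0$ if $A$ is blocked, and $\Delta<0$ if $B$ is blocked.

On the open clock use the potentials of Theorem 4.2. On the path of the blocked clock, subtract $\Delta$ from its potentials before the central arc, and add $\Delta$ after that arc. The two definitions agree at $t$, and the two sources receive equal potentials. All free arcs that are allowed to vary have reduced cost zero.

Crossing the blocked central arc in the direction from source to sink has reduced cost $-2\Delta$. This is negative for $A$, where an increase is impossible, and positive for $B$, where a decrease is impossible.

Together with Theorem 4.2(d) for the open clock, this shows that any feasible change of a nonfree arc strictly increases the cost. The free arcs form a forest, so they cannot change by themselves. □

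The next theorem is the main step. It holds for every base flow near a state, however that flow was reached.

**Theorem 5.3 (Detaching)** Let $y$ be a nearly exact base flow with $[y]=X_r$. Then the reserve $Z$ of the open clock is a quiet tree of $y$.

**Proof** The total excess of each tree of $y$ is an integer, and so it is zero. By (3.1), $|\pi_j|\le Q$ at every node. Since $\sum_j\pi_j/K_j=0$, the weights (5.1) give

$$|\pi_{s^B}+\pi_t|\le Q^8\cdot Q\cdot\frac{Q}{Q^{10}}=1.\tag{5.4}$$

All free arcs of $X_r$ are free in $y$. In particular $g$ is free, so $\pi_{s^A}=\pi_{s^B}$.

Let $R$ and $\rho$ be the path and the potentials of the open clock. The arcs of $R$ have reduced cost zero under both $\pi$ and $\rho$. Hence $\pi=\rho+\lambda$ on $R$ for a constant $\lambda$. The values of $\rho$ at the two ends of $R$ add up to zero, so (5.4) gives

$$|\lambda|\le\tfrac12 .$$

By Theorem 4.2(b), $\pi$ has a constant value $\mu$ on $Z$.

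Suppose that an arc $e$ between $Z$ and $R$ is free in $y$. It is the only such arc, since two would create a free cycle. All other arcs between $Z$ and $R$ have their values from $X_r$. Thus the total excess of $Z$ is the net amount brought into $Z$ by the deviation of $y_e$ from its bound in $X_r$, and this amount is nonzero.

If the amount is positive, then $e$ either enters $Z$ and is at its lower bound in $X_r$, or leaves $Z$ and is at its upper bound in $X_r$. Its reduced cost under $\pi$ is zero. In both cases Theorem 4.2(d) gives $\mu-\lambda\ge2$. But then $z_j=-\mu/K_j<0$ throughout $Z$, a contradiction.

If the amount is negative, the same argument gives $\lambda-\mu\ge2$. Then $z_j>0$ throughout $Z$, again a contradiction.

Hence $Z$ is a tree of $y$. Its total excess is zero, so $\mu=0$. For an arc between $Z$ and $R$, the reduced costs under $\pi$ and $\rho$ now differ by at most $\frac12$. By Theorem 4.2(d), no such arc is violated. □

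**Theorem 5.4 (One Iteration)** Let $y$ be a base flow of the core with $\Phi(y)\le Q^3$ and $[y]=X_r$, where $r\le N-3$. Then $y$ has a negative cycle. Moreover, every generalized iteration from $y$ ends at a base flow whose rounding is $X_r$ or $X_{r+1}$.

**Proof** By (5.3) and Theorem 5.2 applied to $X_{r+1}$, we have $\gamma X_{r+1}<\gamma X_r$. So $X_r$ has a negative cycle, and by Theorem 3.4(a) so does $y$.

By (5.2), all flows of the iteration are nearly exact. Let $Z$ and $Z'$ be the reserves of the open and blocked clocks of $X_r$, respectively. By Theorem 5.3, $Z$ remains a tree throughout the iteration, and no arc meeting it changes.

We show by induction on the steps that the rounding stays in $\{X_r,X_{r+1}\}$. A step of type 1 preserves it. Consider a step of type 2 with node set $W$. We may delete $Z$ from $W$, since this preserves both properties of such a step. We now apply Theorem 3.4(c).

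Suppose that the current rounding is $X_{r+1}$. The reserve of its blocked clock is $Z$, which is disjoint from $W$. By Theorem 5.2, the rounding does not change.

Suppose that the current rounding is $X_r$. By Theorem 3.4(a), $W$ is a union of some of the sets $S$ and $Z'$.

- If $W$ is disjoint from $Z'$, the rounding stays $X_r$ by Theorem 5.2.
- If $W=Z'$, the arcs inside $W$ form a star, and the rounding again stays $X_r$.
- If $W=S\cup Z'$, the fixed arcs are exactly those meeting $Z$. By (5.3) and Theorem 5.2, the new rounding is $X_{r+1}$. □

## 6. Starting from the Mean Demands

Qi's algorithm begins with an optimal solution of $T(w^0)$, which has no negative cycle. We now extend the core so that one connection leads from such a solution to $X_0$.

Add nodes $\sigma$ and $\tau$, with supplies $4Q$ and $-4Q$ and weights $1$. Add arcs $(\sigma,s^A)$ and $(s^B,\tau)$, each with cost $0$ and bounds $[-Q,0]$. Denote their flows by $y_\sigma$ and $y_\tau$. Then

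$$\pi_\sigma=y_\sigma-4Q,\qquad \pi_\tau=4Q-y_\tau .\tag{6.1}$$

Implication (5.2) remains valid in the extended network.

Let $\hat X$ agree with $X_0$ on both clocks, and put

$$\hat X_g=Q,\qquad \hat X_\sigma=\hat X_\tau=\beta_0-Q .$$

Its excess is zero on the core, $5Q-\beta_0$ at $\sigma$, and $-(5Q-\beta_0)$ at $\tau$. It has four trees. Two are the reserves. The tree $T_\sigma$ consists of $\sigma$ and the part of the path of $A$ before its central arc. The tree $T_\tau$ contains all other nodes.

Let $y^0$ minimize $\Phi$ over the real vectors that agree with $\hat X$ on its nonfree arcs. The minimizer exists and is unique, because the remaining arcs form a forest. It solves a rational linear system, so it has polynomial encoding length. Also

$$\Phi(y^0)\le\Phi(\hat X)\le26Q^2\le Q^3 .\tag{6.2}$$

**Theorem 6.1** The vector $y^0$ is a base flow with the same free arcs as $\hat X$. It is the unique minimizer of the $\gamma$-cost among flows with excess $z(y^0)$. All its violated arcs join distinct trees, and $g$ is the unique arc of largest violation.

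**Proof** At $y^0$, the free arcs of $\hat X$ have reduced cost zero. Each reserve has total excess zero, so its prices are zero.

On $T_\sigma$ we have $\sum\pi_j/K_j=-(5Q-\beta_0)$ and $\sum1/K_j\ge1$. A weighted mean of its prices therefore lies in $[-5Q,0]$, and $|\pi_j|\le6Q$ on this tree. The same bound holds on $T_\tau$. Thus

$$\sum_{j\in\text{core}}|z_j|\le6Q^{-6}.$$

Deleting a free arc $e$ of $\hat X$ splits off a set of core nodes whose total excess is $\pm(y^0_e-\hat X_e)$. Hence $|y^0_e-\hat X_e|<1$. Since $\hat X$ is integral, $y^0$ is a base flow with the same free arcs.

The nonfree arcs are $g$, the central arc of $A$, and the arcs with exactly one end in a reserve. Each joins distinct trees. By (6.1), $g$ has violation $\pi_\tau-\pi_\sigma\ge8Q$. The prices are negative on $T_\sigma$ and positive on $T_\tau$, so the central arc of $A$ is not violated. An arc meeting a reserve has violation at most $Q+6Q$.

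For linear optimality, let $\Delta=4(N-1)$. Use the potentials $\rho^{N-1}$ on $B$ and $\rho^0+\Delta$ on $A$, which agree at $t$. Give $\sigma$ and $\tau$ the potentials of their neighbors, and then subtract $1$ on $T_\sigma$.

All free arcs have reduced cost zero. The saturated arc $g$ has reduced cost $1-2\Delta<0$. The central arc of $A$ has reduced cost $-1$ in its blocked direction. The other nonfree arcs keep the strict signs of Theorem 4.2(d). Since the free arcs form a forest, $y^0$ is the unique minimizer. □

**Theorem 6.2 (First Connection)** Consider an iteration of Qi's method from $y^0$ in which $g$ is among the connected arcs. It ends with $y_\sigma=y_\tau=0$. The restriction of its final flow to the core is a base flow with objective at most $Q^3$ and rounding $X_0$.

**Proof** By Theorem 6.1 no pivot is available. Let $f'$ be the forest consisting of the free arcs of $y^0$ and the connected arcs. It contains the path $\sigma,s^A,s^B,\tau$.

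Let $y$ be any real vector that agrees with $\hat X$ outside $f'$, and put $\varepsilon=\sum_{j\in\text{core}}|z_j(y)|$. Deleting a clock arc from $f'$ splits off a set of core nodes. So does deleting $g$ together with either of the two new arcs. Summing the excess over these sets gives

$$
\begin{gathered}
|y_e-(X_0)_e|\le\varepsilon\quad\text{for all clock arcs }e,\\
|y_g+y_\sigma-\beta_0|\le\varepsilon,\qquad |y_g+y_\tau-\beta_0|\le\varepsilon .
\end{gathered}\tag{6.3}
$$

By (5.2) and (6.2), every flow of the iteration has $\varepsilon<1/(2Q)$. Therefore no clock arc that is free in $X_0$ is ever cut, and every nonfree clock arc has its value from $X_0$. Moreover, (6.3) and the arc bounds give $y_g>0$ and $y_\sigma,y_\tau>-Q$.

After connecting, $y_g<Q$. Suppose that $g$ and both new arcs are still free, and let $\hat y$ be the minimizer toward which cutting moves. Every current tree has total excess zero, because $\sigma$ and $\tau$ lie in the same tree. By (3.1), all prices at $\hat y$ have absolute value at most $Q$.

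Hence $\varepsilon\le Q^{-6}$ at $\hat y$. Now (6.1) gives $\hat y_\sigma\ge3Q$, and (6.3) gives $\hat y_g<0$. Thus $\hat y$ is infeasible, cutting continues, and $y_g$ decreases.

It follows that one of $y_\sigma,y_\tau$ eventually reaches $0$. It stays there for the rest of the iteration, and by (6.3) $y_g$ stays within $1/(2Q)$ of $\beta_0$.

Suppose that the final base flow has $y_\sigma=0>y_\tau$, and let $T$ be the tree containing $\tau$. By (6.1), all prices on $T$ are at least $3Q$. The total excess of $T\setminus\{\tau\}$ is therefore negative. But that excess equals $y_\sigma-y_\tau>0$, a contradiction. The case $y_\tau=0>y_\sigma$ is excluded in the same way, with signs reversed.

So $y_\sigma=y_\tau=0$. The remaining assertions follow from (6.2) and (6.3). □

## 7. The Lower Bound

**Theorem 7.1 (Lower Bound Theorem)** For each $k\ge2$ there is a problem (2.1) with $m=36k+12$ and $n=12k+7$, uniform demands, no salvage costs, and rational data of encoding length polynomial in $k$, for which the following hold.

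(a) There is a base forest triple from which every sequence of generalized iterations needs at least $2^k-2$ iterations to reach an optimal triple. In particular, this holds for Qi's method under every choice and order of pivots and connections.

(b) At the standard start, $T(\mathbb E\xi)$ has a unique optimal solution. It gives a base forest triple with a unique most violated cell. If the first iteration of Qi's method connects this cell, alone or with others, then the run needs at least $2^k-1$ iterations, whatever generalized iterations follow.

**Proof** Apply Theorem 3.2 to the extended network and $y^0$. The network has $12k+7$ nodes and $24k+5$ arcs, which gives $m$ and $n$. The assertions about the starting triple follow from Theorem 6.1. Let $y^1$ be the result of any first iteration that connects $g$. Theorem 6.2 describes it.

Consider a base flow with $y_\sigma=y_\tau=0$ whose core objective is at most $Q^3$. By (5.2), each tree in the core has total excess zero. By (3.1), all core prices then have absolute value at most $Q$, while $\pi_\sigma=-4Q$ and $\pi_\tau=4Q$.

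Neither new arc is violated, so $\{\sigma\}$ and $\{\tau\}$ are quiet. A generalized iteration from this flow is thus a generalized iteration of the core, and it ends at a flow of the same kind.

We can therefore apply Theorem 5.4 repeatedly, starting from $y^1$. The rounding begins at $X_0$. While its index is at most $N-3$, the index increases by at most one in each iteration, and the flow has a negative cycle and is not optimal. At least $N-2$ iterations are needed after $y^1$. This proves both (a) and (b). □

**Remark 7.2** Each row has at most three available cells, including the dummy cell. There are thus at most $7^m$ forests, and no run of Qi's method is longer than that. For such sparse problems, the worst-case length of a shortest run from a base forest is $2^{\Theta(m)}$. In this sense the counting argument of [8, Theorem 8.2] gives the right order of the exponent, even for the best rule. □

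**Remark 7.3** For Qi's method itself, unavailable cells are not needed. Give each of them a cost larger than $(m+n+1)\max c_{ij}$ plus the largest difference of two prices at any flow. Such a cell is never violated. Nor is it used by a pivot or by $T(\mathbb E\xi)$. Each of these linear problems has a feasible solution avoiding the new cells, and a solution using one would have a negative cycle. □

**Remark 7.4** Part (b) covers the largest-violation rule proposed in [8, Section 8]. It also covers the two other strategies proposed there, pivoting first and connecting first, when their first connection is chosen by largest violation. If the first iteration connects one violated cell chosen uniformly at random, the expected number of iterations is at least $(2^k-1)/(24k+5)$. We prove no bound for runs from the standard start whose first iteration avoids the most violated cell. □

## 8. A Numerical Example

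Take $k=3$. Then $L=60$, $Q=510$, and each central arc has bounds $[9,51]$. The proof of Theorem 4.2 gives the phase intervals in Table 1.

| $p$ | 0 | 1 | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|---|---|
| $\alpha_p$ | 6 | 68 | 128 | 190 | 248 | 310 | 370 | 432 |
| $\beta_p$ | 48 | 110 | 170 | 232 | 290 | 352 | 412 | 474 |

Table 1

After the first connection at $g$, the rounded flow of every run passes through all the states in Table 2.

| $r$ | 0 | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|---|
| value of $A$ | 48 | 78 | 110 | 140 | 170 | 200 | 232 |
| value of $B$ | 462 | 432 | 400 | 370 | 340 | 310 | 278 |
| blocked clock | $A$ | $B$ | $A$ | $B$ | $A$ | $B$ | $A$ |

Table 2

In state 0 the reserve of $B$ is quiet. Once the reserve of $A$ has been connected, a pivot transfers flow from $B$ to $A$. It must stop when the value of $B$ falls to $\alpha_7=432$. Clock $A$ is then inside phase 1, and after cutting its new reserve is a separate quiet tree. The next pivot must therefore stop at $\beta_1=110$, and the alternation continues.
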